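\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{eg}{Example}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\tdom}{\mathcal{T}}
\newcommand{\err}{\mathcal{E}_n}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Short Derivation and a Correction of the\\
Convergence Rate for Wasserstein Temporal Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The velocity of a flow of one-dimensional distributions can be
estimated by differencing two local Fr\'echet regression fits. We give a short
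proof that the estimation error equals an explicit deterministic bias, up to
the usual smoothing and discretization terms. The convergence theorem of Chen
and M\"uller (2021) follows in every case in which it is true. These cases
include empirical measures, with no added assumption, and all admissible
distribution estimators when the conditional law varies regularly in time. In
its stated generality the theorem is false: with binned observations, the error
can be of order $n^{-1/10}$ where $n^{-1/5}$ is asserted. We obtain the sharp
replacement for the incorrect term.

\medskip
\noindent\textit{Key words and phrases}: Derivative estimation, Equivalent
kernel, Local Fr\'echet regression, Quantile functions, Wasserstein metric.
\end{abstract}

\section{Introduction}\label{sec:intro}

Regression with distributions as responses has been studied extensively since
the introduction of Fr\'echet regression \citep{PM}. Building on this method,
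\citet{CM} proposed to estimate the time derivative of a flow of distributions,
the Wasserstein temporal gradient, by a difference quotient. Their Theorem~1
states that the error $\err$ at an interior time satisfies
\begin{equation}\label{eq:CM}
\err=O(h)+O_p\big((nh^3)^{-1/2}\big)+O(b/h)+O_p\big((\alpha_m/h)^{1/2}\big)
\end{equation}
when $h\to0$, $nh^3\to\infty$ and $\alpha_m/h\to0$, and hence that
\begin{equation}\label{eq:CMrate}
\err=O_p(n^{-1/5})\quad\text{if } h\asymp n^{-1/5},\ b=O(n^{-2/5}),\
\alpha_m=O(n^{-3/5}).
\end{equation}
Here $n$ is the number of distributions, $h$ is both the bandwidth and the time
increment, $b$ is a grid width, and $\alpha_m$ is the squared Wasserstein risk
for estimating one distribution from $m$ observations.\footnote{We refer to the
arXiv version that states the rate $n^{-1/5}$; an earlier version has a
different theorem. The statement also lists the condition $b/h\to\infty$, which
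conflicts with the choices in \eqref{eq:CMrate} and appears to be a misprint
for $b/h\to0$. We need no condition on $b/h$.}

The argument of \citet{CM} passes through four auxiliary curves, a monotonicity
result for one of them, a projection inequality and three separate stochastic
bounds. Projection onto the set of quantile functions also appears in later
work \citep[e.g.,][]{ZM,Im}. Rates for the regression fit itself are available
for Hilbert and Wasserstein responses \citep[Section~5 of the revised arXiv
version]{PM}, for metric space responses \citep{Sch} and for empirical measures
\citep{ZM}. However, if the two fits in the difference quotient are bounded
separately, an error $\alpha_m^{1/2}$ in the distributions becomes
$\alpha_m^{1/2}/h$, which is larger than the last term of \eqref{eq:CM}.

Our goal is a direct derivation. At an interior time the local linear weights
are nonnegative with probability tending to one, so the fit is a plain average
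of quantile functions and no projection occurs. One variance bound and a Taylor
expansion of the design density then turn this average into a convolution with
the kernel. This is the classical equivalent kernel calculation
\citep{Mu,FG}, which we do not claim as new. What matters here is that it needs
no smoothness of the regression function. It can therefore be applied directly
to the estimated distributions, and it identifies their contribution to the
error.

The outcome is a necessary and sufficient condition for \eqref{eq:CM}. We
verify it for empirical measures, using an observation on expected order
statistics due to \citet{BGKL}, and for arbitrary estimators under a H\"older
condition on the conditional law. We also show that it can fail. Thus
\eqref{eq:CM} and \eqref{eq:CMrate} are false under the assumptions of
\citet{CM} alone, and we do not prove them in that generality. Under those
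assumptions the correct last term is $O(\alpha_m^{1/2}/h)$.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:est} describes the
estimator and states the results, which are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantile Functions and the Wasserstein Space}

Let $\W$ be the set of probability measures on a compact interval $\dom$. For
$p\in\W$, write $F_p$ for the distribution function and $F_p^{-1}$ for the left
continuous quantile function. The quantile functions are exactly the
nondecreasing left continuous maps from $(0,1)$ to $\dom$, so they form a
convex set. With $\|\cdot\|$ the norm of $L^2(0,1)$, the Wasserstein distance
is $d_W(p_1,p_2)=\|F_{p_1}^{-1}-F_{p_2}^{-1}\|$. The norm of $L^2(p)$ is
written $\|\cdot\|_p$. If $p$ is atomless, then $F_p\circ F_p^{-1}=\id$ on
$(0,1)$ and $F_p$ pushes $p$ forward to the uniform distribution.

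\subsection{Wasserstein Temporal Gradients}

Consider a random time $T$ and a random distribution $P\in\W$, and let
$\Lambda_s$ be the conditional law of $P$ given $T=s$. The time has a density
$f_T$, and $\tdom=\{f_T>0\}$ is an interval with interior $\tdom^\circ$. We fix
$t\in\tdom^\circ$ throughout. All labeled assumptions are those of \citet{CM},
beginning with
\begin{itemize}
\item[(A1)] With probability one, $P$ has no atoms.
\end{itemize}
The conditional Fr\'echet mean $\mu_\oplus(s)$ is the distribution with
quantile function $Q_s=\E[F_P^{-1}\mid T=s]$. By (A1) this function is strictly
increasing, so $\mu_\oplus(s)$ is atomless. Writing
$\dot Q_t=\partial_sQ_s|_{s=t}$, the Wasserstein temporal gradient is
\[
V_t=\dot Q_t\circ F_{\mu_\oplus(t)}.
\]

\section{Estimation and Theory}\label{sec:est}

\subsection{Distribution Estimation}

Let $(T_i,P_i)$, $i=1,\dots,n$, be independent copies of $(T,P)$. Given these,
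one draws independent observations $X_{ij}\sim P_i$, $j=1,\dots,m_i$, where the
sample sizes $m_i$ are nonrandom and may differ. A distribution estimator
applied to the $i$th sample gives $\hat P_i\in\W$, whose quantile function we
call $Y_i$. The estimator and the sample sizes are subject to the following
conditions.
\begin{itemize}
\item[(D1)] The estimate $\hat p$ computed from $m$ observations from $p$
satisfies $\sup_{p\in\W}\E\, d_W^2(\hat p,p)=O(\alpha_m)$, where $\alpha_m$
decreases to zero.
\item[(D2)] $\min_i m_i\ge m$, where $m=m(n)\to\infty$.
\end{itemize}
For our results, the supremum in (D1) may be restricted to any class that
contains $P$ almost surely. The mean of the estimated quantile functions at
time $s$ and its bias, both of which depend on $n$, are
\[
G_s=\frac1n\sum_{i=1}^n\E[Y_i\mid T_i=s],\qquad \beta_s=G_s-Q_s.
\]

\subsection{Estimation of the Gradients}

For a kernel $K$, a bandwidth $h$ and a time $s$, put
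\[
Z_i=\frac{T_i-s}{h},\qquad
S_j=\frac1{nh}\sum_{i=1}^nK(Z_i)Z_i^j,\qquad
w_i=\frac{K(Z_i)}{nh}\,\frac{S_2-S_1Z_i}{S_0S_2-S_1^2}.
\]
The $w_i$ are the local linear weights, and they sum to one. The local
Fr\'echet regression fit is
\begin{equation}\label{eq:fit}
\hat\nu_\oplus(s)=\argmin_{p\in\W}\sum_{i=1}^n w_i\,d_W^2(\hat P_i,p),
\end{equation}
defined arbitrarily if $S_0S_2=S_1^2$. The kernel and the design satisfy
\begin{itemize}
\item[(R1)] $K$ is a symmetric probability density that is continuous on
$[-1,1]$ and vanishes elsewhere.
\item[(R2)] $f_T$ is continuous on $\tdom$ and has a bounded continuous second
derivative on $\tdom^\circ$.
\end{itemize}

To remove atoms, take a grid $\min\dom=x_0<\dots<x_L=\max\dom$ of width $b$.
Let $\check\nu_\oplus(s)$ have the distribution function that is zero at $x_0$,
equals $F_{\hat\nu_\oplus(s)}$ at $x_1,\dots,x_L$, and is linear in
between.\footnote{\citet{CM} use the value $F_{\hat\nu_\oplus(s)}(x_0)$ at
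$x_0$. This differs only if $\hat\nu_\oplus(s)$ has an atom at $x_0$, in which
case it does not give the atomless measure they intend. In
Corollary~\ref{cor}(a) and Example~\ref{eg}, almost surely no $\hat P_i$
charges $x_0$, so by \eqref{eq:ratio} the two definitions agree with probability
tending to one.} Denote the quantile functions of $\hat\nu_\oplus(s)$ and
$\check\nu_\oplus(s)$ by $\hat Q_s$ and $\check Q_s$. At each level $u$ they lie
in a common cell $[x_{l-1},x_l]$, whence
\begin{equation}\label{eq:grid}
\|\check Q_s-\hat Q_s\|\le b.
\end{equation}
The gradient estimate is
$\check V_{t,h}=(\check Q_{t+h}\circ F_{\check\nu_\oplus(t)}-\id)/h$.

\subsection{Parallel Transport}

The estimate is compared with $V_t$ after applying the parallel transport
$\Gamma g=g\circ\check Q_t\circ F_{\mu_\oplus(t)}$ from $\check\nu_\oplus(t)$
to $\mu_\oplus(t)$. Since $\check\nu_\oplus(t)$ is atomless,
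$\check V_{t,h}\circ\check Q_t=(\check Q_{t+h}-\check Q_t)/h$. Since
$\mu_\oplus(t)$ is atomless, the error in \eqref{eq:CM} is
\begin{equation}\label{eq:err}
\err:=\big\|\Gamma\check V_{t,h}-V_t\big\|_{\mu_\oplus(t)}
=\Big\|\frac{\check Q_{t+h}-\check Q_t}{h}-\dot Q_t\Big\|.
\end{equation}
This identity is also part of the theorem of \citet{CM}.

\subsection{Asymptotic Theory}

The last assumption concerns the smoothness of the flow.
\begin{itemize}
\item[(A2)] $Q_s(u)$ is twice differentiable in $(s,u)$, with
$\partial_s\partial_uQ_s(u)$ continuous in $u$. For some constant $C$, the
density of $\mu_\oplus(t)$ is at most $C$, and
\[
\int_0^1\sup_{s\in\tdom}|\partial_s^2Q_s(u)|^2\dd u\le C,\qquad
\sup_{s\in\tdom,\,u\in(0,1)}|\partial_s\partial_uQ_s(u)|\le C.
\]
\end{itemize}
Of the three bounds in (A2), Theorem~\ref{thm} uses only the one on
$\partial_s^2Q_s$. It shows that the effect of distribution estimation is
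described by the nonrandom function
\[
B_n=\frac1h\int_{-1}^1K(z)\,(\beta_{t+h+hz}-\beta_{t+hz})\dd z\ \in L^2(0,1).
\]

\begin{thm}\label{thm}
Assume {\rm(A1)--(A2)} and {\rm(R1)--(R2)}, and let $h\to0$ and $nh\to\infty$.
For every distribution estimator and all sample sizes $m_i$,
\begin{equation}\label{eq:main}
\Big\|\frac{\check Q_{t+h}-\check Q_t}{h}-\dot Q_t-B_n\Big\|
=O(h)+O_p\big((nh^3)^{-1/2}\big)+O(b/h).
\end{equation}
Consequently, \eqref{eq:CM} holds if and only if $\|B_n\|=O(r_n)$, where
$r_n=h+(nh^3)^{-1/2}+b/h+(\alpha_m/h)^{1/2}$.
\end{thm}

To bound $B_n$ for a general estimator, let $d_{TV}$ be the total variation
distance and set
\[
\tau(h)=\esssup_{|s-t|\le h}d_{TV}(\Lambda_{s+h},\Lambda_s)\le1.
\]

\begin{cor}\label{cor}
Assume in addition {\rm(D1)--(D2)}.
\begin{itemize}
\item[\rm(a)] If the $\hat P_i$ are the empirical measures, then
$\|B_n\|\le C(2/m)^{1/2}$, and \eqref{eq:CM} and \eqref{eq:CMrate} hold. In
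\eqref{eq:CMrate}, the condition on $\alpha_m$ can be weakened to
$m^{-1}=O(n^{-2/5})$.
\item[\rm(b)] For every estimator, $\|B_n\|=O(\alpha_m^{1/2}\tau(h)/h)$. Hence
\eqref{eq:CM} and \eqref{eq:CMrate} hold if $\tau(h)=O(h^{1/2})$.
\item[\rm(c)] For every estimator, and with no condition on $\tau$,
\begin{equation}\label{eq:general}
\err=O(h)+O_p\big((nh^3)^{-1/2}\big)+O(b/h)+O\big(\alpha_m^{1/2}/h\big).
\end{equation}
This is $O_p(n^{-1/5})$ if $h\asymp n^{-1/5}$, $b=O(n^{-2/5})$ and
$\alpha_m=O(n^{-4/5})$.
\end{itemize}
\end{cor}

By Bayes' formula, $\tau(h)=O(h)$ if $T$ given $P=p$ has a density that is
Lipschitz near $t$, uniformly in $p$. Smoothness of these conditional densities
is a common assumption in local Fr\'echet regression \citep{PM}. Without a
restriction on the model or the estimator, the last term of \eqref{eq:general}
cannot be improved.

\begin{eg}\label{eg}
Let $\dom=[-1,3]$, let $T$ be uniform on $[-1,1]$, and take $t=0$ and any
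kernel satisfying (R1). Let $P$ be uniform on $[\theta,\theta+1]$. Given $T=s$,
the location $\theta$ equals $1$ if $s\le0$ and is uniform on $[0,2]$ if $s>0$.
Then $Q_s(u)=1+u$ for all $s$, so (A1), (A2) and (R2) hold and $V_0=0$. Take
$m_i=m\to\infty$. Estimate each distribution by the empirical measure of the
observations after rounding them down to multiples of
$\delta=1/\lceil m^{1/4}\rceil$. We show in the Appendix that (D1) holds with
$\alpha_m=m^{-1/2}$ and that
\begin{equation}\label{eq:lower}
\|B_n\|\ge\big(\tfrac18-o(1)\big)\,\alpha_m^{1/2}/h.
\end{equation}
Choose $h=n^{-1/5}$, $b\asymp n^{-2/5}$ and $m=\lceil n^{6/5}\rceil$, so that
$\alpha_m\sim n^{-3/5}$. By Theorem~\ref{thm}, $\err\ge n^{-1/10}/9$ with
probability tending to one. This contradicts both \eqref{eq:CM} and
\eqref{eq:CMrate}.

Imposing $b/h\to\infty$ literally does not restore \eqref{eq:CM}. With the same
$h$, with $b\asymp h\log n$ and $m=\lceil n^{3/5}\rceil$, its right side is
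$O_p(\log n)$, whereas $\err$ is of order $n^{1/20}$.
\end{eg}

\begin{rem}
The discrepancy originates in the proof of the first bound in display (A.4) of
\citet{CM}, where a denominator loses its square. In our notation, the sum
\[
\frac1{nh}\sum_{i=1}^nK(Z_i)\Big(\frac{S_2-S_1Z_i}{S_0S_2-S_1^2}\Big)^2
=\frac{S_2}{S_0S_2-S_1^2},
\]
which is of order one, is evaluated there as $h^2S_2$.
\end{rem}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix: Derivation of the Results}

\subsection*{A.1\quad Derivation of Theorem~\ref{thm}}

Take $h$ so small that $[t-h,t+2h]\subset\tdom^\circ$. Remainder terms for
functions of $u$ refer to the norm $\|\cdot\|$. We will show that, for
$s\in\{t,t+h\}$,
\begin{equation}\label{eq:key}
\hat Q_s=\int_{-1}^1K(z)\,G_{s+hz}\dd z+O(h^2)+O_p\big((nh)^{-1/2}\big).
\end{equation}
By (A2) and Taylor's formula,
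$\|Q_r-Q_t-(r-t)\dot Q_t\|\le C^{1/2}(r-t)^2/2$ for $r\in\tdom$. Hence
$Q_{t+h+hz}-Q_{t+hz}=h\dot Q_t+O(h^2)$, uniformly for $|z|\le1$. Subtracting
the two cases of \eqref{eq:key} and using $G_r=Q_r+\beta_r$ gives
\[
\hat Q_{t+h}-\hat Q_t=h\dot Q_t+hB_n+O(h^2)+O_p\big((nh)^{-1/2}\big).
\]
Together with \eqref{eq:grid}, this is \eqref{eq:main}. By \eqref{eq:err}, the
right side of \eqref{eq:main} also bounds $\big|\err-\|B_n\|\big|$. Since $B_n$
is nonrandom, the stated equivalence follows.

\begin{proof}[Proof of \eqref{eq:key}]
Put $R_j=(nh)^{-1}\sum_iK(Z_i)Z_i^jY_i$. Each of $S_0,S_1,S_2,R_0,R_1$ is
$(nh)^{-1}$ times a sum of $n$ independent, uniformly bounded terms, and the
$i$th term vanishes outside the event $|T_i-s|\le h$, which has probability
$O(h)$. Variances add in $L^2(0,1)$ as they do in $\mathbb{R}$, so
\begin{equation}\label{eq:var}
S_j-\E S_j=O_p\big((nh)^{-1/2}\big),\qquad
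R_j-\E R_j=O_p\big((nh)^{-1/2}\big).
\end{equation}
Write $f=f_T(s)$, $f'=f_T'(s)$ and $\kappa=\int z^2K(z)\dd z>0$. By (R2),
$f\to f_T(t)>0$, $f'$ is bounded, and $f_T(s+hz)=f+hf'z+O(h^2)$ uniformly for
$|z|\le1$. As $\E S_j=\int z^jK(z)f_T(s+hz)\dd z$ and $K$ is symmetric,
\begin{equation}\label{eq:mom}
\E S_0=f+O(h^2),\qquad \E S_1=\kappa hf'+O(h^2),\qquad
\E S_2=\kappa f+O(h^2).
\end{equation}

Thus, with probability tending to one, $S_2>|S_1|$ and $S_0S_2>S_1^2$. On this
event all $w_i$ are nonnegative, so $\sum_iw_iY_i$ is a quantile function. It is
the unique minimizer of $q\mapsto\sum_iw_i\|Y_i-q\|^2$ over all of $L^2(0,1)$,
and therefore solves \eqref{eq:fit}:
\begin{equation}\label{eq:ratio}
\hat Q_s=\sum_{i=1}^nw_iY_i=\frac{S_2R_0-S_1R_1}{S_0S_2-S_1^2}.
\end{equation}
The five sums have bounded expectations, and the denominator tends in
probability to $\kappa f_T(t)^2>0$. By \eqref{eq:var}, replacing each sum by
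its expectation changes the ratio by $O_p((nh)^{-1/2})$. Since
$\E R_j=\int z^jK(z)G_{s+hz}f_T(s+hz)\dd z$, the result of this replacement is
\[
\int_{-1}^1K(z)\,G_{s+hz}\,
\frac{(\E S_2-z\,\E S_1)\,f_T(s+hz)}{\E S_0\,\E S_2-(\E S_1)^2}\dd z.
\]
By \eqref{eq:mom}, the fraction equals, uniformly in $z$,
\[
\frac{\kappa(f-hf'z)(f+hf'z)+O(h^2)}{\kappa f^2+O(h^2)}=1+O(h^2).
\]
As $G_{s+hz}$ takes values in the bounded set $\dom$, \eqref{eq:key} follows.
\end{proof}

\subsection*{A.2\quad Derivation of Corollary~\ref{cor}}

By Theorem~\ref{thm} it suffices to bound $B_n$, and we use
$\|B_n\|\le h^{-1}\esssup_{|s-t|\le h}\|\beta_{s+h}-\beta_s\|$.

\begin{proof}[Proof of {\rm(a)}]
Generate the $i$th sample by applying $F_{P_i}^{-1}$ to $m_i$ independent
uniform variables that are independent of $(T_i,P_i)$, and let $U_i$ be their
empirical quantile function. Then $Y_i=F_{P_i}^{-1}\circ U_i$, so
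$\E[Y_i\mid T_i=s]=\E[Q_s\circ U_i]$, as in \citet{BGKL}. By (A2), the function
$g=Q_{s+h}-Q_s$ satisfies $|g'|\le Ch$. Therefore
\[
\|\beta_{s+h}-\beta_s\|=\Big\|\frac1n\sum_{i=1}^n\E[g\circ U_i-g]\Big\|
\le Ch\max_i\E\|U_i-\id\|.
\]
For $u\in((j-1)/m_i,\,j/m_i]$, the variable $U_i(u)$ has the
$\mathrm{Beta}(j,m_i+1-j)$ distribution. Its mean $j/(m_i+1)$ lies in the same
interval as $u$, and its variance is at most $1/(4m_i)$. Hence
$\E\|U_i-\id\|^2\le2/m$ and $\|B_n\|\le C(2/m)^{1/2}$.

Finally, $d_W$ is at least the distance between the means, so the empirical
measure satisfies $\E\,d_W^2(\hat p,p)\ge\mathrm{var}(p)/m$. Applying (D1) to
one atomless $p$ gives $m^{-1}=O(\alpha_m)$. Thus
$\|B_n\|=O(\alpha_m^{1/2})=O(r_n)$.
\end{proof}

\begin{proof}[Proof of {\rm(b)} and {\rm(c)}]
Let $e(p)=n^{-1}\sum_i\E[Y_i\mid P_i=p]-F_p^{-1}$. Jensen's inequality and
(D1)--(D2) give $\sup_p\|e(p)\|=O(\alpha_m^{1/2})$. Since
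$\beta_s=\int e\dd\Lambda_s$,
\[
\|\beta_{s+h}-\beta_s\|\le2\sup_p\|e(p)\|\;d_{TV}(\Lambda_{s+h},\Lambda_s).
\]
This proves (b), and (c) follows from $\tau(h)\le1$.
\end{proof}

\subsection*{A.3\quad Details for Example~\ref{eg}}

Let $p$ be supported in an interval of length $\ell$, and let $p_m$ be the
empirical measure of $m$ observations from $p$. The area between two quantile
functions equals the area between the distribution functions, and $F_{p_m}(x)$
has mean $F_p(x)$ and variance at most $1/(4m)$. Hence
\begin{equation}\label{eq:L1}
\E\|F_{p_m}^{-1}-F_p^{-1}\|_{L^1}
=\int\E|F_{p_m}(x)-F_p(x)|\dd x\le\frac{\ell}{2\sqrt m}.
\end{equation}

\begin{proof}[Proof of {\rm(D1)}]
Since $1/\delta$ is an integer, the rounding map
$\rho(x)=\delta\lfloor x/\delta\rfloor$ sends $\dom$ into itself. It moves each
point by at most $\delta\le m^{-1/4}$. Also
$d_W^2(p_m,p)\le4\|F_{p_m}^{-1}-F_p^{-1}\|_{L^1}$ for $p\in\W$. By
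\eqref{eq:L1} with $\ell=4$,
\[
\E\,d_W^2(\hat p,p)\le2\delta^2+2\,\E\,d_W^2(p_m,p)\le18\,m^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
An estimated quantile function has the form $\rho\circ(\theta+U)$, where $U$ is
the empirical quantile function of $m$ uniform variables independent of
$(T,\theta)$. The function $x-\rho(x)$ has period $\delta$ and mean $\delta/2$,
and both $1$ and $2$ are multiples of $\delta$. Therefore
\[
G_s=1+\E[\rho\circ U]\quad(s\le0),\qquad
G_s=1+\E U-\delta/2\quad(s>0).
\]
As $Q_s$ does not depend on $s$, the bias $\beta_s$ is constant apart from a
jump $J=\E U-\E[\rho\circ U]-\delta/2$ at $s=0$. Consequently,
\[
B_n=\frac Jh\int_{-1}^0K(z)\dd z=\frac J{2h}.
\]
Now $U$ and $\rho\circ U$ are the empirical quantile functions of samples from
two distributions on $[0,1]$, whose quantile functions are $\id$ and $\rho$
almost everywhere. Applying \eqref{eq:L1} to each gives
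\[
\|J\|\ge\|J\|_{L^1}\ge\|\id-\rho-\delta/2\|_{L^1}-m^{-1/2}
=\delta/4-m^{-1/2}.
\]
Since $\delta\sim m^{-1/4}=\alpha_m^{1/2}$, \eqref{eq:lower} follows.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Bigot et~al.(2018)]{BGKL}
Bigot, J., Gouet, R., Klein, T. and L\'opez, A. (2018).
Upper and lower risk bounds for estimating the Wasserstein barycenter of random
measures on the real line.
\textit{Electronic Journal of Statistics} \textbf{12}, 2253--2289.
arXiv:1606.03933.

\bibitem[Chen and M\"uller(2021)]{CM}
Chen, Y. and M\"uller, H.-G. (2021).
Wasserstein gradients for the temporal evolution of probability distributions.
\textit{Electronic Journal of Statistics} \textbf{15}, 4061--4084.
arXiv:1809.03498.

\bibitem[Fan and Gijbels(1996)]{FG}
Fan, J. and Gijbels, I. (1996).
\textit{Local Polynomial Modelling and Its Applications}.
Chapman \& Hall, London.

\bibitem[Im(2026)]{Im}
Im, C.~J. (2026).
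Local Fr\'echet regression with polyspherical predictors: Uniform convergence
rates and factor selection. arXiv:2611.13240.

\bibitem[M\"uller(1987)]{Mu}
M\"uller, H.-G. (1987).
Weighted local regression and kernel methods for nonparametric curve fitting.
\textit{Journal of the American Statistical Association} \textbf{82}, 231--238.

\bibitem[Petersen and M\"uller(2019)]{PM}
Petersen, A. and M\"uller, H.-G. (2019).
Fr\'echet regression for random objects with Euclidean predictors.
\textit{The Annals of Statistics} \textbf{47}, 691--719. arXiv:1608.03012.

\bibitem[Sch\"otz(2022)]{Sch}
Sch\"otz, C. (2022).
Nonparametric regression in nonstandard spaces.
\textit{Electronic Journal of Statistics} \textbf{16}, 4679--4741.
arXiv:2012.13332.

\bibitem[Zhou and M\"uller(2023)]{ZM}
Zhou, Y. and M\"uller, H.-G. (2023).
Wasserstein regression with empirical measures and density estimation for
sparse data. arXiv:2308.12540.

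\end{thebibliography}
\end{document}
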